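# On the Role of Depth in Amplifying Initialization Errors in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep linear network that fits an underdetermined system finds the minimum norm solution $\theta^\star$ if its first layer starts in the row space of the data. Gruber and Avron asked how depth affects the error left by any other start. We determine the worst case as a function of the depth $h$. If the remaining hidden layers start at the identity, the error is amplified by at most $(1+o(1))\|\theta^\star\|\sqrt{h/\ln h}$. We find the exact factor and show that it is attained on every system. Growth of this order also occurs when all hidden layers start at the identity. Our main result shows that this mild behavior is fragile. For every system, every large $h$ and every $\varepsilon$ between $80\ln h/h$ and $1/2$, there is an initialization by contractions within distance $\varepsilon$ of the identity from which training converges to a solution at distance at least $e^{\varepsilon h/16}$ from $\theta^\star$. A matching upper bound shows that the worst case over all contractions is $e^{\Theta(h)}$. The results are for gradient flow, and carry over to gradient descent as the step size tends to zero.

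## 1 Introduction

An overparameterized network can fit its training data in many ways, and the initial weights largely decide which fit is found. Linear networks are the simplest models in which one can ask how depth changes this dependence. Given a matrix $A$ with more columns than rows and a target $b$, such a network minimizes

$$L(W_1,\dots,W_h,x)=\tfrac12\|AW_1\cdots W_hx-b\|^2$$

and returns $y=W_1\cdots W_hx$. The natural benchmark is the minimum norm solution $\theta^\star$ of $Ay=b$.

Gruber and Avron [1, Section 4.2] studied the stability of this process. Let $C$ be the part of the initial $W_1$ that lies outside the row space of $A$. Training never changes $C$, and they deduced that at a solution

$$\|y-\theta^\star\|\le\|C\|\cdot\|W_2\|\cdots\|W_h\|\,\|x\|. \tag{1.1}$$

The norms on the right belong to the trained network, so (1.1) does not say how large the error can be. In their experiments, $W_2,\dots,W_h$ start at the identity, $x$ starts on the unit sphere, and the error usually grows with $h$. They read this as a sign that depth makes the error explode. Two questions remain:

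1. What is the best bound that can be read off the initial weights?
2. Can the error be exponential in the depth when no initial layer has norm above one?

In this work we answer both. The table gives the worst-case value of $\|y-\theta^\star\|$ when $x$ starts as a unit vector.

| Initial hidden layers | Worst-case error | Sharp for |
|---|---|---|
| $W_2,\dots,W_h$ orthogonal, $W_1$ arbitrary | $\sim\lVert C\rVert\,\lVert\theta^\star\rVert\sqrt{h/\ln h}$ | every system |
| all orthogonal (with $\lVert\theta^\star\rVert\ge1$) | $\sim\lVert\theta^\star\rVert\sqrt{h/(2\ln h)}$ | one equation in two unknowns |
| all of norm at most one | $e^{\Theta(h)}$ | every system |

We first replace (1.1) by a bound that applies to any initialization and is attained at every depth (Section 3). Next, we find the exact worst case when all layers start orthogonal, by integrating the flow on a planar example (Section 4). Finally, we show that shrinking half of the identity layers by a factor $1-\varepsilon$, in all directions but one, can make the error exponential in $\varepsilon h$ (Section 5). In that example, training builds an exponentially large signal in the middle of the network, and the signal leaks into the null space of $A$.

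### 1.1 Related Work

Besides [1], the closest work is that of Chatterji and Long [2], who bound the null-space part of the predictor in deep linear networks. Their general bound assumes that all products of layer norms stay below a number $\Lambda$ throughout training. They verify this for wide networks with identity middle layers and a large last layer, and remark that their estimate grows with depth. Our initializations differ from theirs. Our results show that identity middle layers alone cannot give a depth-independent bound, and that the product of layer norms can grow from one to $e^{\Omega(h)}$. We know of no earlier lower bound that grows with depth for initial layers of norm at most one.

The distance to $\theta^\star$ has also been analyzed for two-layer networks [3, 4], and for deep networks as the scale or the imbalance of the initialization vanishes [5, 6]. Marion and Chizat [7] control the trained weights for small initializations, and for random residual initializations with small initial loss. Layer imbalances are used in [8, 9] to bound the speed of training. We use them to bound the solution that is selected.

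Razin and Cohen [10] showed that in matrix completion the norm of the predictor can diverge during training. In our setting every trajectory converges, and the growth is in the depth. Targets of the wrong sign are known to obstruct or slow training from near the identity [11, 12]. Section 4 uses such a target and computes where the flow ends up.

Several tools are borrowed. The conservation law is from [13, 14], aligned trajectories are from [15], and tracking singular values of balanced networks follows [16]. Lemma 1 is a relative of the two-factor inequality of [3]. Lemma 2 follows the convergence argument of [17], and Lemma 3 is standard.

## 2 Preliminaries

### 2.1 Notation

Throughout, $A\in\mathbb R^{n\times d}$ has rank $n<d$ and $b\ne0$. We write $\theta^\star=A^+b$ and $\rho=\|\theta^\star\|$. The smallest of the $n$ singular values of $A$ is $\sigma$, and $\kappa=\|A\|/\sigma$. The orthogonal projector onto $\ker A$ is $\Pi$. Norms are Euclidean for vectors and spectral for matrices.

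The hidden layers are $d\times d$, and we regard $x$ as a $d\times1$ layer $W_{h+1}$. The tuple $\Theta=(W_1,\dots,W_{h+1})$ carries the Euclidean norm of its entries. Define

$$u_j=W_j\cdots W_{h+1},\quad u_{h+2}=1,\qquad g_0=A^T(Ay-b),\quad g_j=W_j^Tg_{j-1}.$$

Then $y=u_1$ and $\nabla_{W_j}L=g_{j-1}u_{j+1}^T$. The case $j=1$ gives

$$\|\nabla L\|\ge\sigma\,\|Ay-b\|\,\|u_2\|. \tag{2.1}$$

We study the gradient flow $\dot\Theta=-\nabla L(\Theta)$ and write $x_0=x(0)$. The flow exists for all $t\geq0$, since its length up to time $t$ is at most $\sqrt{tL(\Theta(0))}$. An initialization is *successful* if the flow converges to a point with $Ay=b$. Its *error* is then $\|y_\infty-\theta^\star\|$, where $y_\infty=\lim_{t\to\infty} y$.

### 2.2 Conserved quantities in deep linear networks

Since $\Pi g_0=0$, the matrix $C=\Pi W_1$ is constant. Put $B=W_1-C$. At a solution,

$$Bu_2=\theta^\star,\qquad y-\theta^\star=Cu_2. \tag{2.2}$$

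Both $W_j^TW_j$ and $W_{j+1}W_{j+1}^T$ have derivative $-(g_ju_{j+1}^T+u_{j+1}g_j^T)$. Hence the imbalances

$$D_j=W_j^TW_j-W_{j+1}W_{j+1}^T\qquad(1\le j\le h)$$

are constant. So is $B^TB-W_2W_2^T=D_1-C^TC$. We summarize an initialization by the numbers

$$\delta_1=\|W_2(0)\|^2,\qquad \delta_j=\max\{0,-\lambda_{\min}(D_j)\}\ \ (2\le j\le h),\qquad \gamma_j=\delta_1+\dots+\delta_j,$$

and call $\Delta=\delta_2+\dots+\delta_h$ its *total imbalance*.

If $i\le j\le h$ and $D_i=\dots=D_{j-1}=0$, then at each time there is an orthogonal $O$ with

$$W_i\cdots W_j=O\,T^{(j-i+1)/2},\qquad W_iW_i^T=OTO^T,\qquad\text{where } T=W_j^TW_j. \tag{2.3}$$

For $i=j$ this is the polar decomposition. If it holds for $i+1$ with the matrix $O$, then $W_i^TW_i=OTO^T$. So $W_i=O'OT^{1/2}O^T$ for an orthogonal $O'$, and (2.3) holds for $i$ with $O'O$.

Our first lemma compares the factors by which consecutive layers stretch the signal. Let $a_1=\|Bu_2\|^2/\|u_2\|^2$, and let $a_j=\|u_j\|^2/\|u_{j+1}\|^2$ for $2\le j\le h+1$.

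**Lemma 1.** *If $1\le j\le h$ and $u_{j+1}\neq0$, then $a_j\ge a_{j+1}-\delta_j$.*

*Proof.* Let $M=B$ if $j=1$ and $M=W_j$ otherwise. By conservation, $M^TM\succeq W_{j+1}W_{j+1}^T-\delta_jI$. Thus
$$\|Mu_{j+1}\|^2\ge\|W_{j+1}^Tu_{j+1}\|^2-\delta_j\|u_{j+1}\|^2.$$
By Cauchy–Schwarz, $\|W_{j+1}^Tu_{j+1}\|\,\|u_{j+2}\|\ge\|u_{j+1}\|^2$. Substitute and divide by $\|u_{j+1}\|^2$. ∎

### 2.3 Convergence of gradient flow and gradient descent

We use Łojasiewicz's theorem [18]: a bounded trajectory of the gradient flow of a real analytic function converges to a critical point.

**Lemma 2.** *Every trajectory converges, and its limit satisfies $Ay=b$ or $u_2=0$. In particular, the initialization is successful if $L<\|b\|^2/2$ at some time.*

*Proof.* The loss does not increase, so $Bu_2=A^+Ay$ is bounded. Suppose $a_{h+1}=\|x\|^2>\gamma_h$. Lemma 1 and downward induction give $a_j\ge\|x\|^2-\gamma_h>0$ for all $j$, so $\|Bu_2\|^2\ge(\|x\|^2-\gamma_h)^{h+1}$. Hence $x$ is bounded. The traces of the $D_j$ then bound every layer.

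The trajectory therefore converges to a critical point, where (2.1) forces $Ay=b$ or $u_2=0$. In the second case $y=0$ and $L=\|b\|^2/2$. ∎

The next lemma extends all our examples to open sets of initializations and to gradient descent.

**Lemma 3.** *Let $\Theta(0)$ be successful, with limit $\Theta_\infty$, and let $\eta>0$. There are a neighborhood $U$ of $\Theta(0)$ and $\alpha_0>0$ with the following property. From any point of $U$, gradient flow and gradient descent with step size $\alpha\le\alpha_0$ both converge to zeros of $L$ within distance $\eta$ of $\Theta_\infty$.*

*Proof.* At $\Theta_\infty$ we have $u_2\neq0$. By (2.1), after decreasing $\eta$ we have $\|\nabla L\|\ge c\sqrt L$ on the ball of radius $2\eta$ around $\Theta_\infty$, for some $c>0$. For small $\alpha$, a step $\Theta\mapsto\Theta'$ from the ball of radius $\eta$ decreases $L$ by at least $\alpha\|\nabla L(\Theta)\|^2/2$. Consequently
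$$\sqrt{L(\Theta)}-\sqrt{L(\Theta')}\ge\tfrac c4\|\Theta'-\Theta\|.$$
Likewise, $-\frac{d}{dt}\sqrt L\ge\frac c4\|\dot\Theta\|$ along the flow.

Both methods therefore preserve the open set
$$V=\big\{\Theta:\ \|\Theta-\Theta_\infty\|+\tfrac4c\sqrt{L(\Theta)}<\eta\big\}.$$
Their trajectories in $V$ have finite length, so they converge to critical points, and these are zeros of $L$. The flow from $\Theta(0)$ enters $V$ in finite time. Continuous dependence on the initial point and convergence of Euler's method on a finite interval finish the proof. ∎

## 3 The Role of Depth in the Stability of Deep Linear Networks

We begin with the best possible replacement for (1.1) in terms of the numbers $\delta_j$.

**Theorem 4.** *Let $\tau>0$ solve $\tau\prod_{j=1}^h(\tau+\gamma_j)=\rho^2$. Every successful initialization satisfies*
$$\|y_\infty-\theta^\star\|\le\frac{\rho}{\sqrt\tau}\,\|C\|.$$
*Equality is attained for every $A$, $b$ and $h$, every $C$ with $AC=0$, and all prescribed $\delta_1>0$ and $\delta_2,\dots,\delta_h\ge0$.*

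*Proof.* At the limit $u_2\ne0$, and Lemma 1 gives $a_{j+1}\le a_1+\gamma_j$. By (2.2),
$$\rho^2=a_1a_2\cdots a_{h+1}\le a_1\prod_{j=1}^h(a_1+\gamma_j).$$
Hence $a_1\ge\tau$ and $\|u_2\|^2=\rho^2/a_1\le\rho^2/\tau$. The error is $\|Cu_2\|$, so the bound follows.

For equality, take a unit vector $e$ and initialize
$$W_1=C,\qquad W_{j+1}=\sqrt{\gamma_j}\,I\quad(1\le j<h),\qquad x=\sqrt{\gamma_h}\,e.$$
This has the prescribed $\delta_j$. Consider the affine space on which $W_1=C+we^T$ with $\Pi w=0$, the other hidden layers differ from their initial values by multiples of $ee^T$, and $x$ is a multiple of $e$. There $u_2,\dots,u_{h+1}$ and $g_1,\dots,g_h$ are multiples of $e$, so the space is invariant.

On this space the conservation laws give $\|u_2\|^2=\prod_j(\|w\|^2+\gamma_j)\ge\delta_1^h$. By Lemma 2 the initialization is successful. At the limit $\rho^2=\|w\|^2\|u_2\|^2$, so $\|w\|^2=\tau$ and the error is $\rho\|Ce\|/\sqrt\tau$. Choose $e$ with $\|Ce\|=\|C\|$. ∎

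The bound does not involve the dimensions or the conditioning of $A$. The following corollary specializes it to the setting of the experiments in [1].

**Corollary 5.** *Let $\tau_h>0$ solve $\tau_h(1+\tau_h)^h=\rho^2$, and put $\Gamma_h=\rho/\sqrt{\tau_h}$. As $h\to\infty$ with $\rho$ fixed, $\Gamma_h\sim\rho\sqrt{h/\ln h}$. For successful initializations:*

1. *If $W_2,\dots,W_h$ start orthogonal and $\|x_0\|=1$, the error is at most $\Gamma_h\|C\|$.*
2. *If $W_1(0)=C$, $W_2(0)=\dots=W_h(0)=I$ and $\|x_0\|=1$, the error is exactly $\Gamma_h\|Cx_0\|$. Such initializations are always successful.*
3. *If $\|W_2(0)\|\le1$, the error is at most $(1+\Delta)^{h/2}\,\Gamma_h\|C\|$.*

*Proof.* At $\tau=c\ln h/h$ we have $\tau(1+\tau)^h=h^{c-1+o(1)}$, so $\tau_h\sim\ln h/h$. In the first two cases every $\gamma_j$ equals 1, and we apply Theorem 4 and its proof with $e=x_0$.

In the third case $\gamma_j\le1+\Delta$. The claim is immediate if $\tau\ge\tau_h$. Otherwise
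$$\rho^2/\tau=\prod_j(\tau+\gamma_j)\le(1+\Delta)^h(1+\tau_h)^h=(1+\Delta)^h\Gamma_h^2.\qquad∎$$

So in the setting of [1] the error can be unbounded in the depth, but it is always $o(\sqrt h)$.

## 4 The Role of Depth under Orthogonal Initialization

The extremal example above starts with $AW_1=0$. One might hope that a first layer equal to the identity removes the growth. We show that it gains only a factor $\sqrt2$. We need a description of a chain of layers that starts orthogonal, which we use again in Section 5.

**Lemma 6.** *Let $i\le h$, and suppose that $W_i,\dots,W_h$ start orthogonal and $\|x_0\|=1$. Put $\ell=h+2-i$. At each time there are $p\ge0$, $q\in[0,1]$ and orthonormal vectors $c_+,c_-$ such that*
$$W_iW_i^T=I+p\,c_+c_+^T-q\,c_-c_-^T,$$
*and $\|W_j\|^2\le1+p$ for $i\le j\le h+1$. If $p=q=0$, then $\|u_i\|=1$. Otherwise, with $\lambda=p/(p+q)$,*
$$u_i=\sqrt\lambda\,(1+p)^{\ell/2}c_++\sqrt{1-\lambda}\,(1-q)^{\ell/2}c_-.$$

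*Proof.* By conservation, $T=W_h^TW_h=I+xx^T-x_0x_0^T$. Take a plane containing $x$ and $x_0$. On it $T-I$ has nonpositive determinant, so its eigenvalues are $p\ge0$ and $-q\le0$. Since $T\succeq xx^T$, we have $q\le1$ and $\|x\|^2\le1+p$. If $p=q=0$, then $\|x\|=1$.

Otherwise write $x=(x_+,x_-)$ and $x_0=(z_+,z_-)$ in an eigenbasis of the plane. Then
$$x_+^2=z_+^2+p,\qquad x_-^2=z_-^2-q,\qquad x_+x_-=z_+z_-,\qquad z_+^2+z_-^2=1.$$
Squaring the third equation and substituting the others gives $z_+^2=\lambda(1-q)$. Hence $x_+^2=\lambda(1+p)$ and $x_-^2=(1-\lambda)(1-q)$. Now apply (2.3) with $j=h$. It also shows that $W_i,\dots,W_h$ have the same norm. ∎

In the rest of this section we take $i=1$ and write
$$N=\frac{h+1}2,\qquad X=(1+p)^N,\qquad Y=(1-q)^N.$$
Let $\omega>0$ solve $\omega(1+\omega)^{N-1}=\rho$. As in Corollary 5, $\omega\sim2\ln h/h$.

**Theorem 7.** *Let $\rho\ge1$ and $h\ge18$. Every successful initialization with $W_1,\dots,W_h$ orthogonal and $\|x_0\|=1$ has error at most $\rho/\sqrt\omega$.*

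*Proof.* Work at the limit, and suppose $z=y-\theta^\star\ne0$. Then $\|y\|>1$, so $p+q>0$. Since $\Pi W_1W_1^T\Pi=CC^T=\Pi$, we have $z^T(W_1W_1^T-I)z=0$. The coordinates $\zeta_\pm=c_\pm^Tz/\|z\|$ thus satisfy $\lambda\zeta_+^2=(1-\lambda)\zeta_-^2$, whence $\zeta_+^2\le1-\lambda$ and $\zeta_-^2\le\lambda$. Therefore
$$\|z\|=\frac{z^Ty}{\|z\|}\le\sqrt{\lambda(1-\lambda)}\,(X+Y).$$
In particular $p,q>0$. Using $\|y\|^2=\lambda X^2+(1-\lambda)Y^2$, we get
$$\rho^2=\|y\|^2-\|z\|^2\ge\big(\lambda X-(1-\lambda)Y\big)^2,$$
so $\lambda(X+Y)\le\rho+Y$. Insert this into the bound on $\|z\|$, and into the identity $\|z\|^2=\lambda(X^2-Y^2)+Y^2-\rho^2$. The results are
$$\|z\|^2\le\frac qp(\rho+Y)^2,\qquad\|z\|^2\le(\rho+Y)(X-\rho). \tag{4.1}$$

Assume that $\|z\|^2>\rho^2/\omega$, and let $\mu=\rho/(\rho+Y)\in[\frac12,1]$. The function $\chi(p)=(1+p)^N-\rho$ is increasing and convex, with $\chi(0)\le0$ and $\chi(\omega)=\rho/\omega$. The second inequality in (4.1) gives $\chi(p)>\mu\chi(\omega)\ge\chi(\mu\omega)$, so $p>\mu\omega$. The first then gives $q>\mu^2p/\omega>\mu^3\ge1/8$. Hence
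$$1-q<1-\mu^3\le3(1-\mu)\le3Y\le3\left(\tfrac78\right)^{N-1}(1-q)\le1-q,$$
where the last step uses $N-1\ge8.5$. This is a contradiction. ∎

The bound cannot be lowered, even for the smallest underdetermined system.

**Theorem 8.** *Let $A=(1\ \ 0)$ and $b=\rho\ge1$. Start from $W_1=\dots=W_h=I$ and $x_0=(-\cos\xi,\sin\xi)^T$, where $0<\xi<\pi$. This initialization is successful, and its error tends to $\rho/\sqrt\omega$ as $\xi\to0$.*

*Proof.* Put $f=e_1^Ty$ and $r=\rho-f$. Then $r$ is positive and nonincreasing. The matrix $S=W_1W_1^T$ satisfies
$$\dot S=r\,(e_1y^T+ye_1^T).$$
The eigenvalues of $e_1x_0^T+x_0e_1^T$ are $-\cos\xi\pm1$. So $p,q>0$ for small $t>0$, and $p/q\to\tan^2(\xi/2)$ as $t\to0$.

From $S_{22}=1$ we get $(e_1^Tc_+)^2=\lambda$ and $(e_1^Tc_-)^2=1-\lambda$. Differentiating the simple eigenvalues of $S$ and using Lemma 6 gives $|\dot p|=2r\lambda X$ and $|\dot q|=2r(1-\lambda)Y$. These do not vanish while $p>0$ and $0<q<1$. Since $p$ and $q$ start at zero,
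$$\dot p=2r\lambda X,\qquad\dot q=2r(1-\lambda)Y. \tag{4.2}$$
Both variables increase, and $\dot q\le2r(0)(1-q)$ keeps $q$ below 1. So (4.2) holds for all $t>0$. Taking the trace of $\dot S$ gives $f=\lambda X-(1-\lambda)Y$.

At the limit $p>0$, so $y\ne0$, and the initialization is successful by Lemma 2. There
$$\lambda X-(1-\lambda)Y=\rho,\qquad\|y_\infty-\theta^\star\|^2=\lambda(1-\lambda)(X+Y)^2. \tag{4.3}$$
By (4.2), $\dot p/(pX)=\dot q/(qY)$. Integrating from $t=0$ yields
$$\ln\frac pq+\ln\cot^2\frac\xi2=\int_0^p\frac{1-(1+s)^{-N}}s\,ds+\int_0^q\frac{(1-s)^{-N}-1}s\,ds. \tag{4.4}$$

Now let $\xi\to0$, and consider the limiting values of $p$ and $q$. By (4.3), $p(1+p)^{N-1}\le\lambda X\le\rho+1$, so $p$ is bounded. Also $p/q\ge\lambda\ge\rho/X$ is bounded away from zero. The left side of (4.4) thus tends to infinity while the first integral stays bounded. This forces $q\to1$ and $Y\to0$. Then (4.3) gives $p\to\omega$, and the squared error tends to $\omega(1+\omega)^{2N-2}=\rho^2/\omega$. ∎

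The right side of (4.4) is nonnegative, so $q/p\le\cot^2(\xi/2)$. By (4.1), the error in this example is at most $(\rho+1)\cot(\xi/2)$ at every depth. The angle must therefore shrink with $h$ for the error to grow.

## 5 The Role of Depth near the Identity

We now allow the initial layers to be any matrices of norm at most one, with $\|x_0\|\le1$. Let $s(t)$ be the length of the trajectory up to time $t$. Then $\sum_j\|W_j(t)-W_j(0)\|\le\sqrt{h+1}\,s(t)$. Expanding the product that defines $u_j$ gives
$$\|u_j(t)-u_j(0)\|\le e^{\sqrt{h+1}\,s(t)}-1. \tag{5.1}$$

### 5.1 Exponential amplification

Fix any system $(A,b)$. Below, "large $h$" means larger than a constant depending only on $A$ and $b$. Let $h$ be large and let $80\ln h/h\le\varepsilon\le1/2$. Choose a unit vector $k\in\ker A$, and put
$$J=I-kk^T,\qquad\ell=\Big\lfloor\frac{h+1}2\Big\rfloor,\qquad m=h+1-\ell .$$
Note that $m\ge\ell\ge h/2$. For $0\le\xi\le\pi/2$, initialize
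$$W_1=\dots=W_m=I-\varepsilon J,\qquad W_{m+1}=\dots=W_h=I,\qquad x_0=\cos\xi\,\frac{\theta^\star}\rho+\sin\xi\,k. \tag{5.2}$$
The only nonzero imbalances are $D_h\succeq0$ and $D_m=-\Delta J$, where $\Delta=2\varepsilon-\varepsilon^2$ is the total imbalance.

We follow the signal $v=u_{m+1}$ in the middle of the network, and compare its norm with
$$E=\frac1h\Big(1+\frac\Delta2\Big)^{\ell/2}.$$
On $[0,\frac12]$ we have $1+\varepsilon-\varepsilon^2/2\ge e^{0.6\varepsilon}$, since the difference is concave and nonnegative at both ends. Thus $E\ge e^{0.15\varepsilon h}/h$. Together with $\varepsilon h\ge80\ln h$ and $m\ge\ell$, this gives
$$E\ge h\,e^{\varepsilon h/8}\ge h^{11},\qquad\Big(1-\frac\Delta2\Big)^{m/2}E\le\frac1h. \tag{5.3}$$

Let $p,q,\lambda,c_\pm$ be given by Lemma 6 with $i=m+1$, and put
$$R=W_m^TW_m=I+p\,c_+c_+^T-q\,c_-c_-^T-\Delta J. \tag{5.4}$$
By (2.3), $y=OR^{m/2}v$ and $W_1W_1^T=ORO^T$ for an orthogonal $O$.

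The next lemma is the key step. While $\|v\|\le E$, the first $m$ layers transmit only one direction. That direction leaves the network almost parallel to $k$, so the output must be huge in order to have a visible component in the row space.

**Lemma 9.** *At any time, or at the limit, suppose that $\|v\|\le E$. Then $p\le\Delta/2$. If also $\|v\|\ge2$, then*
$$\|y\|\,(\|y\|+1)\ge\Big(\|Jy\|-\frac1h\Big)(\|v\|-1).$$

*Proof.* If $p>\Delta/2$, then $\lambda\ge p/(1+p)>\Delta/4\ge h^{-2}$. This gives $\|v\|^2\ge\lambda(1+p)^\ell>E^2$, a contradiction. So $p\le\Delta/2$.

Let $\nu_1\ge\nu_2$ be the two largest eigenvalues of $R$. By (5.4), the quadratic form of $R$ is at most $1-\Delta/2$ on unit vectors orthogonal to $k$. Hence $\nu_2\le1-\Delta/2$. Since $k^TW_1$ is constant, $k^TW_1W_1^Tk=1$, and so $\nu_1\ge1$.

Let $w$ be a unit eigenvector of $R$ for $\nu_1$, and put $a=Ow$ and $\beta=\nu_1^{m/2}w^Tv$. Then $|w^Tv|\le|\beta|\le\|y\|$. By (5.3), $\|y-\beta a\|\le\nu_2^{m/2}E\le1/h$. Therefore
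$$\|y\|\,\|Ja\|\ge\|Jy\|-\frac1h. \tag{5.5}$$

It remains to bound $\|Ja\|$. Since $(k^Ta)^2=1-\|Ja\|^2$,
$$1=k^TW_1W_1^Tk\le\nu_1-(\nu_1-\nu_2)\|Ja\|^2.$$
Combining this with $\nu_1-\nu_2\ge\Delta/2$ and (5.4) gives
$$\frac\Delta2\|Ja\|^2\le\nu_1-1=w^T(R-I)w\le p\,(w^Tc_+)^2\le\frac\Delta2(w^Tc_+)^2.$$
By Lemma 6, $v=v_+c_++v_-c_-$ with $|v_-|\le1$, so $|v_+|\ge\|v\|-1$. Thus
$$\|Ja\|\le|w^Tc_+|\le\frac{|w^Tv|+1}{|v_+|}\le\frac{\|y\|+1}{\|v\|-1}.$$
Substitute this into (5.5). ∎

We now need a trajectory that ends with $\|v\|=E$. The following lemma provides one on each side of this value.

**Lemma 10.** *For large $h$, the initialization (5.2) is successful for every $\xi\in[0,\pi/2]$. Its limit has $\|v\|>E$ when $\xi=0$, and $\|v\|\le E$ when $\xi=\pi/2$.*

*Proof.* Initially $Ay=\rho^{-1}(1-\varepsilon)^m\cos\xi\cdot b$, and $(1-\varepsilon)^m\le h^{-40}\le\rho$ for large $h$. So the initial loss is below $\|b\|^2/2$ when $\xi<\pi/2$. When $\xi=\pi/2$ it equals $\|b\|^2/2$, but $u_2=k$, so it decreases at once by (2.1). Lemma 2 gives success in both cases.

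*The case $\xi=0$.* The conditions $W_jk=W_j^Tk=k$ for $j\le h$ and $k^Tx=0$ are preserved by the flow, because under them $u_1,\dots,u_{h+1}$ and $g_0,\dots,g_h$ are orthogonal to $k$. Hence $k^\perp$ is invariant under $R$ and contains $v$. If the limit had $\|v\|\le E$, then Lemma 9, (5.4) and (5.3) would give
$$\|y\|=\|R^{m/2}v\|\le(1-\Delta/2)^{m/2}E\le1/h<\rho.$$
No solution has norm below $\rho$, so $\|v\|>E$.

*The case $\xi=\pi/2$.* The function $\phi=\|b\|-\|Ay-b\|$ increases from $0$ to $\|b\|$. By (2.1),
$$\dot\phi=\frac{\|\nabla L\|^2}{\|Ay-b\|}\ge\sigma\|u_2\|\,\dot s. \tag{5.6}$$
Initially $u_2=v=k$. Put $s_0=1/(3\sqrt{h+1})$. By (5.1), while $s\le s_0$ we have $\|u_2\|\ge1/2$ and $\|v\|\le3/2$.

Suppose that the limit has $\|v\|>E$. Then there is a time interval during which $\|v\|$ passes from $E/2$ to $E$ while staying in $[E/2,E]$. This interval begins after $s$ has reached $s_0$. By (5.6), $\phi\ge\sigma s_0/2$ throughout it, and so
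$$\|Jy\|\ge\frac{\|Ay\|}{\|A\|}\ge\frac{\phi}{\|A\|}\ge\frac1{6\kappa\sqrt{h+1}}.$$
Since $E\ge h^{11}$, Lemma 9 gives $\|y\|\ge2h^5$ on the interval when $h$ is large. Also $\|W_1\|^2=\|R\|\le1+p\le2$, so $\|u_2\|\ge h^5$. By (5.6), the trajectory has length at most $\|b\|/(\sigma h^5)$ on the interval.

On the other hand, each of the $\ell$ factors of $v$ has norm at most $\sqrt{1+\Delta/2}$ there, by Lemmas 6 and 9. Hence
$$\|\dot v\|\le\sqrt\ell\,(1+\Delta/2)^{\ell/2}\,\dot s\le h^{3/2}E\,\dot s.$$
Integrating gives $E/2\le E\|b\|/(\sigma h^{7/2})$, which is false for large $h$. ∎

We can now prove the main result.

**Theorem 11.** *For every system $(A,b)$ there is $h_0$ such that the following holds for all $h\ge h_0$ and $80\ln h/h\le\varepsilon\le1/2$. There is a successful initialization with $\|x_0\|=1$ and symmetric hidden layers satisfying $(1-\varepsilon)I\preceq W_j(0)\preceq I$, for which*
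$$\|y_\infty-\theta^\star\|>e^{\varepsilon h/16}.$$
*The same bound holds on a neighborhood of this initialization, both for gradient flow and for gradient descent with any sufficiently small step size.*

*Proof.* By Lemmas 3 and 10, the limit of the flow from (5.2) is continuous in $\xi$, and for some $\xi$ it has $\|v\|=E$. The row space of $A$ is orthogonal to $k$, so $\|Jy_\infty\|\ge\rho$. For large $h$, Lemma 9 and (5.3) give
$$(\|y_\infty\|+1)^2\ge\Big(\rho-\frac1h\Big)(E-1)\ge\frac{\rho h}4\,e^{\varepsilon h/8}.$$
The error is at least $\|y_\infty\|-\rho$, which exceeds $e^{\varepsilon h/16}$ for large $h$. The last statement follows from Lemma 3. ∎

The loss does not depend on $C$. Replacing $C$ by $\eta C$ therefore leaves $B,W_2,\dots,W_h,x$ unchanged at all times and multiplies the error by $|\eta|$. So a first layer that misses the row space by only $e^{-\varepsilon h/16}$ can produce an error larger than one.

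The dependence on the imbalance is also sharp. The example has $\|C\|=1$ and total imbalance at most $2\varepsilon$. By Corollary 5, every successful initialization by contractions with total imbalance at most $2\varepsilon$ has error at most $e^{\varepsilon h}\Gamma_h$. The worst case over that class is therefore $e^{\Theta(\varepsilon h)}$ throughout the range of Theorem 11. It is polynomial in $h$ exactly when $\varepsilon=O(\ln h/h)$.

### 5.2 A matching upper bound

For general contractions the total imbalance can be of order $h$, and Corollary 5 gives only $e^{O(h\ln h)}$. Estimating the length of the trajectory removes the logarithm.

**Theorem 12.** *For every system $(A,b)$ there is a constant $K$ such that, at every depth $h$, every initialization with $\|W_j(0)\|\le1$ for $1\le j\le h+1$ satisfies $\|y(t)\|\le e^{Kh}$ for all $t$.*

*Proof.* By (5.1), it suffices to show that $s=O(\sqrt h)$, with a constant depending only on $A$ and $b$. We may assume that the initial point is not critical.

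Put $r=Ay-b$ and $\psi=\|b\|^2/2-L$, so that $\|r\|^2=\|b\|^2-2\psi$. Since $\|y(0)\|\le1$, the function $\psi$ increases strictly within the interval
$$\mathcal I=\big[-\|A\|\|b\|-\tfrac12\|A\|^2,\ \tfrac12\|b\|^2\big].$$
Moreover, $ds/d\psi=1/\|\nabla L\|$. We bound the gradient from below in two cases.

If $\|Ay\|^2\ge|\psi|$, then (2.1) and $\|W_1\|\le1+s$ give
$$\|\nabla L\|\ge\frac{\|r\|\,|\psi|^{1/2}}{\kappa(1+s)}.$$

Otherwise $r^TAy=\|Ay\|^2/2-\psi$ has absolute value at least $|\psi|/2$. Since $g_j^Tu_{j+1}=r^TAy$ for $1\le j\le h$,
$$\prod_{j=1}^{h+1}\|\nabla_{W_j}L\|=\|g_0\|\prod_{j=1}^h\|g_j\|\|u_{j+1}\|\ge\sigma\|r\|\Big(\frac{|\psi|}2\Big)^h.$$
The inequality of arithmetic and geometric means then gives
$$\|\nabla L\|\ge\tfrac12\sqrt{h+1}\,\min\{1,\sigma\|r\|\}\,|\psi|^{h/(h+1)}.$$

In both cases, for $\psi\ne0$ we have $ds/d\psi\le(1+s)F(\psi)+G(\psi)$, where
$$F=\frac\kappa{\|r\|\,|\psi|^{1/2}},\qquad G=\frac{2\,|\psi|^{-h/(h+1)}}{\sqrt{h+1}\,\min\{1,\sigma\|r\|\}}.$$
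These functions are singular only at the two distinct points $0$ and $\|b\|^2/2$. The singularity of $1/\|r\|$ at the second point is integrable, and $\int_0^1\psi^{-h/(h+1)}d\psi=h+1$. Hence $\int_{\mathcal I}F\le K_1$ and $\int_{\mathcal I}G\le K_2\sqrt{h+1}$, where $K_1,K_2$ depend only on $A$ and $b$. Grönwall's inequality gives $1+s\le e^{K_1}(1+K_2\sqrt{h+1})$. ∎

The error is at most $\|y_\infty\|$. Together with Theorem 11 for $\varepsilon=1/2$, this shows that on every underdetermined system the worst-case error over initializations by contractions is $e^{\Theta(h)}$.

## 6 Conclusions

The stability bound of Gruber and Avron can be replaced by an exact bound in terms of the initial weights (Theorem 4). For identity or orthogonal layers the worst-case error is of order $\sqrt{h/\ln h}$ (Corollary 5, Theorems 7 and 8). No subexponential bound follows from assuming that the initial layers are contractions, even if they are also within a fixed small distance of the identity (Theorem 11). Exponential growth is the worst that contractions allow (Theorem 12).

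These are worst-case statements. The bad initializations of Theorems 8 and 11 contain open sets, but we give no lower bound on their measure, and the step size allowed by Lemma 3 depends on the depth and the initialization. It would be interesting to know whether a small random perturbation of the initial weights restores a polynomial bound with high probability, and whether large step sizes do the same. The best constant in the exponent of Theorem 11 also remains open.

## References

[1] O. Gruber and H. Avron. On the role of initialization on the implicit bias in deep linear networks. arXiv:2402.02454, 2024.

[2] N. S. Chatterji and P. M. Long. Deep linear networks can benignly overfit when shallow ones do. *JMLR*, 2023. arXiv:2209.09315.

[3] H. Min, S. Tarmoun, R. Vidal and E. Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351.

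[4] S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson and D. Soudry. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. *ICML*, 2021.

[5] C. Yun, S. Krishnan and H. Mobahi. A unifying view on implicit bias in training linear neural networks. *ICLR*, 2021.

[6] D. Kunin, A. Raventós, C. Dominé, F. Chen, D. Klindt, A. Saxe and S. Ganguli. Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. arXiv:2406.06158, 2024.

[7] P. Marion and L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. *NeurIPS*, 2024.

[8] H. Min, R. Vidal and E. Mallada. On the convergence of gradient flow on multi-layer linear models. *ICML*, 2023.

[9] What layer imbalances guarantee in deep linear networks. arXiv:2612.47420.

[10] N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.

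[11] P. L. Bartlett, D. P. Helmbold and P. M. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. *ICML*, 2018.

[12] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*, 2019.

[13] S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.

[14] S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

[15] A. M. Saxe, J. L. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

[16] S. Arora, N. Cohen, W. Hu and Y. Luo. Implicit regularization in deep matrix factorization. *NeurIPS*, 2019.

[17] B. Bah, H. Rauhut, U. Terstiege and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 2022.

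[18] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna, 1984.
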